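\documentclass[12pt]{article}
\usepackage{amsmath,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cK}{{\mathcal K}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf On the Power of Admissible Tests in Nested Conic Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marden conjectured that restricting the alternative hypothesis increases the power of a likelihood ratio test (LRT). We study this conjecture in the classical setting of order-restricted inference: a normal mean in $\Re^k$ with known covariance, a simple null hypothesis at the origin, and closed convex cones of alternatives. Praestgaard proved the conjecture when the larger cone is a linear subspace. For every size less than $1/2$, we prove the converse: every cone that is neither a subspace nor a ray contains a subcone for which the conjecture fails. Our main result is that no other admissible method of testing can succeed where the LRT fails. If $k \geq 2$, then any assignment of admissible tests of a given size to cones loses power under some restriction. If $k \geq 3$, then it loses power under some restriction that lowers the dimension. Finally, we examine what it costs to insist on Marden's principle. An orthogonally equivariant method that obeys it, and that uses the chi-squared test when there are no restrictions, must ignore a single inequality constraint entirely. From knowing the signs of all $k$ coordinates, it can gain only an amount of power that is exponentially small in $k$.
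\end{abstract}

\tableofcontents

\newpage

\section{Introduction}
\label{intro}

A statistician who knows more about the alternative hypothesis expects to have more power. We examine that expectation when the alternatives form convex cones, starting with two familiar order restrictions.

\subparagraph{Basic Example}
Three normal populations with unit variances and means $\mu_1,\mu_2,\mu_3$ are sampled in proportions $4:4:1$. We test equality of the means against either the tree order, $\mu_1 \leq \min(\mu_2,\mu_3)$, or the more restrictive simple order, $\mu_1 \leq \mu_2 \leq \mu_3$. Both likelihood ratio tests (LRTs) depend only on two orthonormal contrasts, $X \sim \mbox{Normal}(\theta,I)$. In these coordinates the null hypothesis is $\theta=0$, the simple order is a planar wedge of angle $\arctan 3 \approx 71.6^\circ$, and the tree order is a wedge of angle $\pi-\arctan 3 \approx 108.4^\circ$. The wedges share one edge. The other edge of the simple order consists of the alternatives $\mu_1<\mu_2=\mu_3$.

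For a wedge of half-angle $\ell$, the LRT of size $\alpha$ rejects when the projection of $X$ on the wedge is longer than $c$, where
\[
\alpha = 1-\Phi(c)+\frac{\ell}{\pi}\,e^{-c^2/2}
\]
and $\Phi$ is the standard normal distribution function. Its acceptance region is bounded by a circular arc and two half-lines. By formula (\ref{eq:divergence}) below, the derivative of its power function at the origin, in a direction that makes angle $t$ with the axis of the wedge, is
\[
\frac{e^{-c^2/2}}{\pi} \left( c \sin \ell + \sqrt{\pi/2}\, \cos \ell \right) \cos t.
\]
Take $\alpha=0.05$ and the direction $\mu_1<\mu_2=\mu_3$. For the simple order, $c \approx 1.997$, $t \approx 35.8^\circ$, and the derivative is approximately $0.077$. For the tree order, $c \approx 2.110$, $t \approx 17.3^\circ$, and the derivative is approximately $0.080$. At nearby alternatives in this direction, imposing the true constraint $\mu_2 \leq \mu_3$ lowers power.
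\hfill $\Box$

\bigskip

Tests against ordered alternatives go back to Bartholomew \citep{bartholomew}. The conjecture that further restrictions always increase the power of an LRT is attributed to a 1982 proposal of Marden and was recorded in Al-Rawwash's 1986 dissertation; we rely on \citep{tgp} for this history. The comparison of a restricted LRT with the unrestricted one was studied by Tsai \citep{tsai92}, among others. For normal means with known covariance it was settled by Praestgaard \citep{praestgaard}: throughout any closed convex cone, the LRT for that cone is at least as powerful as the chi-squared test. His theorem does not compare two proper cones.

Several negative results are known in other settings. Abu-Dayyeh, Al-Jararha, and Madan refuted the general conjecture in 2003 by using nested squares (see \citep{tgp}). When the covariance is unknown, the LRT for an orthant is not similar and is dominated by the LRT for a half-space \citep{tang,tsai24}. Wei, Wainwright, and Guntuboyina \citep{wwg} showed that the LRT can be far from minimax for a high-dimensional cone, and we borrow their example in Lemma~\ref{lm:enlarge}. Trosset, Gao, and Priebe \citep{tgp} proposed the weaker {\em dimension-restricted}\/ conjecture, which concerns only restrictions that lower the dimension. They verified it asymptotically at local alternatives in smooth submodels and refuted it for finite samples from the Hardy-Weinberg submodel.

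Each of these results concerns the LRT, and it is natural to blame the LRT for them. That is the diagnosis offered in \citep{tgp}, and Lehmann \citep{lehmann} has argued on other grounds for averaging the likelihood instead of maximizing it. The underlying question is therefore whether {\em some}\/ reasonable method of constructing tests always converts additional restrictions into additional power. We know of no earlier treatment of this question.

We consider a normal mean in $\Re^k$ with known covariance, the null hypothesis $\theta=0$, and closed convex cones of alternatives. In Section~\ref{lrt} we show, for every size $\alpha<1/2$, that rays and subspaces are the only cones for which the LRT obeys Marden's conjecture with respect to all subcones. Section~\ref{admissible} contains our main result. For every $\alpha \in (0,1)$, no method that assigns an admissible test to each cone obeys the conjecture if $k \geq 2$, or its dimension-restricted version if $k \geq 3$. No invariance, continuity, or measurability of the method is assumed. In Section~\ref{price} we give up admissibility and show that orthogonally equivariant methods that do obey the conjecture can make almost no use of sign constraints. Section~\ref{disc} discusses the scope of these results.

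\section{Likelihood Ratio Tests}
\label{lrt}

We observe $X \sim \mbox{Normal}(\theta,I)$ in $\Re^k$ and test $H_0:\theta=0$. Because linear maps preserve convex cones, this formulation covers any sample size and any known nonsingular covariance. The symbols $P$ and $E$ refer to the null distribution. By a {\em cone}\/ we mean a closed convex cone other than $\{0\}$. The dimension of a cone $C$ is that of its span, and its dual is
\[
C^* = \{ v : \ip{v}{w} \geq 0 \mbox{ for all } w \in C \}.
\]

Fix $\alpha \in (0,1)$. A {\em test}\/ is a measurable function $\phi:\Re^k \rightarrow [0,1]$ with $E\phi(X)=\alpha$, and we identify tests that agree almost everywhere. Its power function and its {\em slope}\/ are
\[
\beta(\theta) = e^{-\|\theta\|^2/2}\, E \left[ \phi(X) e^{\ip{\theta}{X}} \right]
\quad \mbox{and} \quad
m = \nabla \beta(0) = E[X\phi(X)].
\]
All tests have the same power at the origin, so
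\begin{equation}
\beta_1(tu) \geq \beta_2(tu) \mbox{ for all } t>0
\quad \mbox{implies} \quad
\ip{m_1}{u} \geq \ip{m_2}{u}.
\label{eq:slope}
\end{equation}
The {\em one-sided test}\/ for a unit vector $u$ rejects when $\ip{u}{X}>z_\alpha=\Phi^{-1}(1-\alpha)$. It is the unique most powerful test against $tu$ for each $t>0$. Its slope is $su$, where
\[
s = e^{-z_\alpha^2/2}/\sqrt{2\pi}.
\]
It follows from (\ref{eq:slope}) that every slope satisfies $\|m\| \leq s$.

The LRT for a cone $C$ rejects for large values of
\[
T_C(x) = \| \Pi_C x \| = \max \{ \ip{w}{x} : w \in C, \ \|w\| \leq 1 \},
\]
where $\Pi_C$ is the projection on $C$. This statistic is positively homogeneous and has Lipschitz constant $1$. In this section we assume that $\alpha<1/2$. As $P(T_C>0) \geq 1/2$, the critical value is then positive and unique, and no randomization is needed. We write $\beta_C$ and $m_C$ for the power function and slope of this test.

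Our first lemma generalizes the Basic Example. Trimming a thin piece from a cone removes some points from the critical region, and lowering the critical value replaces them with others. The points that are lost are the ones most favorable to alternatives near the trimmed piece.

\begin{lemma}
If the cone $D$ is neither a ray nor a subspace, then there exist a cone $C \subset D$ and $\theta \in C$ such that $\beta_C(\theta)<\beta_D(\theta)$.
\label{lm:trim}
\end{lemma}

\subparagraph{Proof}
Let $V=D \cap (-D)$. We first choose a unit vector $u \in D$ and a vector $a \in D^*$ with $\ip{a}{u}=0$. There are two cases.
\begin{enumerate}
\item If $V=\{0\}$, choose $e$ so that the minimum of $\ip{e}{w}$ over unit vectors $w \in D$ equals $1$. Let $u$ attain the minimum and set $a=e-u$. For unit vectors $w \in D$,
\begin{equation}
\ip{a}{w} \geq 1-\ip{u}{w} = \|w-u\|^2/2.
\label{eq:case1}
\end{equation}
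\item If $V \neq \{0\}$, write $x=x_V+x'$ with $x_V \in V$ and $x' \in V^\perp$. Then $D=V+D'$, where $D'=D \cap V^\perp$ contains no line. Let $u$ be any unit vector in $V$, and choose $a \in V^\perp$ so that, for $w \in D$,
\begin{equation}
\ip{a}{w} \geq \|w'\|.
\label{eq:case2}
\end{equation}
\end{enumerate}
Because $D$ is neither a ray nor a subspace, in both cases there is a $y \in D$ with $\ip{a}{y}=2$. Define
\[
C = \{ w \in D : \ip{a}{w} \geq \delta \ip{u}{w} \},
\]
and let $\delta \downarrow 0$. If $w \in D$, $\|w\| \leq 1$, and $\delta\|y\| \leq 1$, then $w+\delta y \in C$. In particular, $u+\delta y \in C$, and $T_C \rightarrow T_D$ uniformly on bounded sets.

Let $c$ and $c' \leq c$ be the critical values of $T_D$ and $T_C$, so that $c' \rightarrow c$. Put
\[
B = \{ T_C \leq c < T_D \} \quad \mbox{and} \quad B' = \{ c' < T_C \leq c \}.
\]
The critical regions for $D$ and $C$ are obtained by adjoining $B$ and $B'$ respectively to $\{T_C>c\}$. Hence $P(B)=P(B')$.

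The distance from $u$ to $C$ is at least $\delta/\|a-\delta u\|$, so $T_C(u) \leq 1-\kappa\delta^2$ for some constant $\kappa>0$, whereas $T_D(u)=1$. Thus $B$ contains the ball with center $c(1+\kappa\delta^2/2)u$ and radius $c\kappa\delta^2/4$, and $P(B)$ is at least a positive multiple of $\delta^{2k}$. In particular, $c'<c$ and
\begin{equation}
m_D-m_C = P(B) \left( E[X \mid B]-E[X \mid B'] \right).
\label{eq:exchange}
\end{equation}
Jensen's inequality gives $\exp(E[\|X\|^2 \mid B]/4) \leq 2^{k/2}/P(B)$, so
\begin{equation}
E[\, \|X\| \mid B \,] = O \left( \sqrt{\log(1/\delta)} \right).
\label{eq:norm}
\end{equation}

Next we find the limit of $E[X \mid B']$. Let $f$ be the density of $\|X\|$, and let $d\omega$ denote the uniform distribution on the unit sphere. For $g(x)=1$ or $g(x)=x$,
\[
\frac{E[g(X)1_{B'}]}{c-c'} =
\frac{1}{c-c'} \int_{c'}^{c} \int_{T_C(\omega)>0}
g \left( \frac{t\omega}{T_C(\omega)} \right)
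f \left( \frac{t}{T_C(\omega)} \right) \frac{d\omega \, dt}{T_C(\omega)}.
\]
Owing to the rapid decay of $f$, the integrand extends to a continuous function of $(t,T_C(\omega),\omega)$ on a compact set, vanishing where $T_C(\omega)=0$. It follows that $E[X \mid B'] \rightarrow \bar{x}$, the mean of a probability distribution on the surface $\{T_D=c\}$. This distribution charges every nonempty relatively open subset of the surface, and it is invariant under the orthogonal maps that preserve $D$.

We claim that
\begin{equation}
\liminf_{\delta \downarrow 0} E[\ip{u}{X} \mid B] > \ip{u}{\bar{x}}.
\label{eq:claim}
\end{equation}
If $x \in B$, then the unit vector $w=\Pi_D x/T_D(x)$ cannot lie in $C$, because $\ip{w}{x}=T_D(x)>T_C(x)$. Therefore
\begin{equation}
\ip{a}{w} < \delta \ip{u}{w} \leq \delta.
\label{eq:cap}
\end{equation}

In the first case, (\ref{eq:case1}) and (\ref{eq:cap}) give $\ip{u}{x} \geq c-\sqrt{2\delta}\,\|x\|$ on $B$. By (\ref{eq:norm}), the left-hand side of (\ref{eq:claim}) is at least $c$. On the surface $\{T_D=c\}$ we have $\ip{u}{x} \leq c$, with strict inequality near $cv$ for any unit vector $v \in D$ other than $u$. Hence $\ip{u}{\bar{x}}<c$.

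In the second case, reflection in $u^\perp$ preserves $D$, so $\ip{u}{\bar{x}}=0$. Since $w_V=x_V/T_D(x)$, (\ref{eq:case2}) and (\ref{eq:cap}) show that $\ip{u}{x_V}>0$ and, for small $\delta$, that $\|x_V\| \geq c/2$ on $B$. Now fix $x'$ and $\|x_V\|$, which determine $T_D(x)$. Among the $v \in C$ with prescribed $v'$ and $\|v_V\|$, the component $v_V$ ranges over a spherical cap centered in direction $-u$. Consequently $T_C(x)$ is a nonincreasing function of $\ip{u}{x_V}$. The directions of $x_V$ for which $x \in B$ thus form a cap centered at $u$ and contained in a hemisphere. The average of $\ip{u}{\cdot}$ over such a cap is at least its average $\lambda>0$ over the hemisphere. Hence $E[\ip{u}{X} \mid B] \geq \lambda c/2$, and (\ref{eq:claim}) again holds.

By (\ref{eq:exchange}), (\ref{eq:norm}), and (\ref{eq:claim}), $\ip{m_D-m_C}{u+\delta y}>0$ for small $\delta$. The lemma now follows from (\ref{eq:slope}).
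\hfill $\Box$

\bigskip

We can also start with the smaller cone and enlarge it. We use the product of a circular cone and a subspace, whose LRT was shown in \citep{wwg} to neglect the subspace when the circular factor has high dimension. Notice that regarding $C \subset \Re^d$ as a cone in a larger Euclidean space does not change its LRT.

\begin{lemma}
If the cone $C \subset \Re^d$ is neither a ray nor a subspace, then there exist a unit vector $u \in C$ and cones $D_N \supset C$ of dimension $d+N$ such that, for every $t>0$,
\[
\lim_{N \rightarrow \infty} \beta_{D_N}(tu) = \Phi(t-z_\alpha) > \beta_C(tu).
\]
\label{lm:enlarge}
\end{lemma}

\subparagraph{Proof}
Let $V=C \cap (-C)$. The cone $C \cap V^\perp$ contains no line, so the convex hull of its unit vectors misses the origin. Normalize the point of that hull nearest to the origin to obtain a unit vector $u \in C \cap C^*$. With $\epsilon=N^{-1/4}$, let
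\[
D_N = \{ (x,y) \in \Re^d \times \Re^N : \|y\| \leq \epsilon \ip{u}{x} \},
\]
which contains $C \times \{0\}$. Write the observation as $(X,Y)$ and suppose that its mean is $(tu,0)$, where $t \geq 0$. With probability tending to one,
\[
T_{D_N}^2 = \| X-\ip{u}{X}u \|^2 + \frac{(\ip{u}{X}+\epsilon\|Y\|)^2}{1+\epsilon^2}.
\]
Because $\|Y\|-\sqrt{N}$ is bounded in probability, $T_{D_N}-N^{1/4} \rightarrow \ip{u}{X}$ in probability. This proves the stated limit, which is the power of the unique most powerful test against $tu$. The LRT for $C$ is a different test, since its critical region contains half-spaces with two distinct unit normals.
\hfill $\Box$

\begin{theorem}
Fix $\alpha \in (0,1/2)$. For a cone $K \subset \Re^d$, the following statements about LRTs of size $\alpha$ are equivalent:
\begin{enumerate}
\item $K$ is a ray or a subspace;
\item $\beta_C \geq \beta_K$ on $C$ for every cone $C \subset K$;
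\item $\beta_K \geq \beta_D$ on $K$ for every $k \geq d$ and every cone $D \subset \Re^k$ that contains $K$ and has higher dimension.
\end{enumerate}
\label{thm:lrt}
\end{theorem}

\subparagraph{Proof}
By Lemmas \ref{lm:trim} and \ref{lm:enlarge}, each of the last two statements implies the first. If $K$ is a ray, then it is its only subcone and its LRT is uniformly most powerful. If $K$ is a subspace, then the second statement is Praestgaard's theorem \citep{praestgaard}, applied within $K$. For the third, $D$ is invariant under orthogonal maps of $K$, so $\beta_D$ is constant on each sphere in $K$ centered at the origin. So is $\beta_K$, and by the Neyman-Pearson Lemma the LRT for $K$ maximizes average power over that sphere.
\hfill $\Box$

\bigskip

The loss of power need not be small. If $C$ is the half-space $\{\ip{u}{x} \geq 0\}$ in $\Re^d$, then $\beta_C(tu) \rightarrow \alpha$ as $d \rightarrow \infty$. Choosing first $t$, then $d$, then $N$ large in Lemma~\ref{lm:enlarge}, we obtain a restriction that lowers the dimension and reduces power from nearly $1$ to nearly $\alpha$.

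\section{Admissible Tests}
\label{admissible}

We now allow any $\alpha \in (0,1)$ and any method of constructing tests. A {\em rule}\/ on a class of cones assigns a test $\phi_C$ to each cone $C$ in the class. From here on, $\beta_C$ and $m_C$ denote the power function and slope of $\phi_C$. The rule is
\begin{itemize}
\item {\em monotone}\/ if $\beta_C \geq \beta_D$ on $C$ whenever $C \subset D$;
\item {\em dimension-monotone}\/ if $\beta_C \geq \beta_D$ on $C$ whenever $C \subset D$ and $\dim C<\dim D$;
\item {\em admissible}\/ if, for each $C$, no test is at least as powerful as $\phi_C$ throughout $C$ and more powerful somewhere in $C$.
\end{itemize}
For cones, Marden's conjecture asserts that the LRT is monotone, and the conjecture of \citep{tgp} asserts that it is dimension-monotone.

Let $\cA(C)$ be the set of tests that accept on a closed convex set $A$, with $P(A)=1-\alpha$, whose outer normals all lie in $C$. The last condition is equivalent to $A-C^* \subset A$. The following description of the admissible tests is due to Birnbaum \citep{birnbaum}, Stein \citep{stein}, and Eaton \citep{eaton}. We include its short proof because we need each of its parts.

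\begin{lemma}
The admissible tests for $C$ are the members of $\cA(C)$. More precisely:
\begin{enumerate}
\item If $C_1 \supset C_2 \supset \cdots$ are cones with intersection $C$ and $\psi_n \in \cA(C_n)$, then a subsequence of $\psi_n$ converges almost everywhere to a member of $\cA(C)$.
\item For every test $\phi$, some member of $\cA(C)$ is at least as powerful as $\phi$ on $C$.
\item If $\phi$ is at least as powerful on $C$ as some $\psi \in \cA(C)$, then $\phi=\psi$.
\end{enumerate}
\label{lm:complete}
\end{lemma}

\subparagraph{Proof}
The acceptance regions $A_n$ all meet a fixed ball. By the Blaschke selection theorem, a subsequence converges locally to a closed convex set $A$, and the indicator functions converge off the boundary of $A$. Thus $P(A)=1-\alpha$. For $n \geq j$ we have $A_n-C_j^* \subset A_n$, so $A-C_j^* \subset A$. The normals of $A$ therefore lie in every $C_j$, which proves the first part.

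For the second, take a dense sequence of nonzero $\theta_i \in C$. Let $\psi_n$ maximize the smallest of its power advantages over $\phi$ at $\theta_1,\ldots,\theta_n$. That maximum is nonnegative. By the minimax theorem, $\psi_n$ is most powerful against a mixture of these alternatives. It therefore accepts on a set $\{\sum_i q_i e^{\ip{\theta_i}{x}} \leq 1\}$ with $q_i \geq 0$, and so belongs to $\cA(C)$. Now apply the first part with $C_n=C$.

For the third, let $\{\ip{n}{x} \leq b\}$ be a supporting half-space of the acceptance region $A$ of $\psi$. Since $tn \in C$ for all $t>0$,
\[
E \left[ (1-\phi) e^{t(\ip{n}{X}-b)} \right] \leq E \left[ 1_A e^{t(\ip{n}{X}-b)} \right] \leq 1.
\]
Letting $t \rightarrow \infty$ shows that $\phi=1$ almost everywhere outside this half-space. Countably many such half-spaces determine $A$, so $\phi \geq \psi$. Equal sizes then force $\phi=\psi$.
\hfill $\Box$

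\bigskip

Admissibility is thus a mild requirement. It is met by the LRT (for $\alpha<1/2$), by the average likelihood ratio test for any prior on $C \setminus \{0\}$, and by any test based on one contrast in $C$ or on the maximum of several.

Let $\gamma$ denote the standard normal density on $\Re^k$. If a test accepts on a closed convex set $A$ with outer unit normal $n(x)$, then the divergence theorem gives
\begin{equation}
m = -\int_A x\gamma(x)\,dx = \int_{\partial A} n(x)\gamma(x)\,dS(x).
\label{eq:divergence}
\end{equation}
We will combine this formula with the Gaussian isoperimetric inequality.

\bigskip
\noindent
{\bf Isoperimetric Lemma} (Sudakov and Tsirelson \citep{sudakov}, Borell \citep{borell}; for the case of equality, Carlen and Kerce \citep{carlen}):
{\em If $A$ is closed and convex with $P(A)=1-\alpha$, then $\int_{\partial A} \gamma \, dS \geq s$, with equality only if $A$ is a half-space.}

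\bigskip

Let $W$ be a {\em wedge}, i.e., a $2$-dimensional cone with half-angle $\ell \in (0,\pi/2)$, and let $e$ be the unit vector along its axis. Every unit vector $n \in W$ has $\ip{n}{e} \geq \cos\ell$, with equality only on the two edges. Formula (\ref{eq:divergence}) and the Isoperimetric Lemma therefore yield a lower bound on the slope of an admissible test.

\begin{lemma}
Every test in $\cA(W)$ satisfies $\ip{m}{e} \geq s\cos\ell$. Equality holds only for the one-sided tests for the two edges of $W$.
\label{lm:lower}
\end{lemma}

The key observation is that monotonicity imposes exactly the opposite bound, on average over the position of the wedge. Fix a plane through the origin and let $u(a)$ be its unit vector at angle $a$. Let $W(a,\ell)$ be the cone generated by $u(a-\ell)$ and $u(a+\ell)$. Given a rule, write $p(a,\ell)$ and $q(a,\ell)$ for the components of $m_{W(a,\ell)}$ along $u(a)$ and $u(a+\pi/2)$, so that
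\[
\ip{m_{W(a,\ell)}}{u(a+t)} = p(a,\ell)\cos t + q(a,\ell)\sin t.
\]
Suppose that $h>0$ and $\ell+h<\pi/2$. Then $W(a,\ell+h)$ contains both $W(a-h,\ell)$ and $W(a+h,\ell)$. If the rule is monotone, then (\ref{eq:slope}), applied to the edge $u(a-h+\ell)$ of the first subcone and the edge $u(a+h-\ell)$ of the second, gives
\begin{align}
&p(a-h,\ell)\cos\ell + q(a-h,\ell)\sin\ell \nonumber \\
&\qquad \geq\; p(a,\ell+h)\cos(\ell-h) + q(a,\ell+h)\sin(\ell-h), \label{eq:right} \\
&p(a+h,\ell)\cos\ell - q(a+h,\ell)\sin\ell \nonumber \\
&\qquad \geq\; p(a,\ell+h)\cos(\ell-h) - q(a,\ell+h)\sin(\ell-h). \label{eq:left}
\end{align}

\begin{lemma}
Let $0<\ell_0 \leq \pi/2$. Suppose that a rule is admissible and monotone on the wedges of half-angle less than $\ell_0$ in a plane. Then it assigns to each of these wedges the one-sided test for one of its edges.
\label{lm:edge}
\end{lemma}

\subparagraph{Proof}
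Let $h=2\pi/N$, and let $\bar{p}(\ell)$ be the average of $p(a,\ell)$ over the grid $a=h,2h,\ldots,Nh$. Add (\ref{eq:right}) and (\ref{eq:left}) and average over the grid. Modulo $2\pi$, the grid is invariant under shifts by $\pm h$, so the terms that involve $q$ cancel. We obtain
\begin{equation}
\bar{p}(\ell+h)\cos(\ell-h) \leq \bar{p}(\ell)\cos\ell.
\label{eq:recursion}
\end{equation}
Apply this inequality with $\ell=h,2h,\ldots,(j-1)h$, where $jh<\ell_0$. The cosines telescope, and $\bar{p}(h) \leq s$, so
\[
\bar{p}(jh) \leq s\cos((j-1)h) \leq s\cos(jh)+sh.
\]
By Lemma~\ref{lm:lower}, each of the $N$ numbers $p(a,jh)-s\cos(jh)$ is nonnegative. We have just shown that their sum is at most $Nsh=2\pi s$.

Now fix any wedge $W=W(a_0,\ell)$ with $\ell<\ell_0$. For large $N$, let $j=\lfloor \ell/h-\sqrt{N} \rfloor$. Then $jh \rightarrow \ell$, and at least $\sqrt{N}$ grid points $a$ satisfy $W(a,jh) \subset W$. For one of them, say $a_N$,
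\[
\ip{m_W}{u(a_N)} \leq p(a_N,jh) \leq s\cos(jh)+\frac{2\pi s}{\sqrt{N}},
\]
where the first inequality follows from monotonicity. Since $u(a_N) \rightarrow u(a_0)$, we conclude that $\ip{m_W}{u(a_0)} \leq s\cos\ell$. Equality must therefore hold in Lemma~\ref{lm:lower}.
\hfill $\Box$

\bigskip

Lemma~\ref{lm:edge} compares cones of equal dimension, about which dimension-monotonicity says nothing directly. Admissibility supplies the missing comparisons. For $k \geq 3$ and $0<\delta \leq \pi/2$, let $\cK_\delta$ be the class of polyhedral cones of dimension $2$ or $3$ in which any two rays make an angle less than $\delta$.

\begin{lemma}
A rule that is admissible and dimension-monotone on $\cK_\delta$ is monotone on the wedges in $\cK_\delta$.
\label{lm:thicken}
\end{lemma}

\subparagraph{Proof}
Let $W \in \cK_\delta$ be a wedge with axis $e$, and let $v$ be a unit vector orthogonal to $W$. The $3$-dimensional cones $D_n$ generated by $W$ and $e+v/n$ decrease to $W$, and they belong to $\cK_\delta$ for large $n$. By the first part of Lemma~\ref{lm:complete}, a subsequence of $\phi_{D_n}$ converges to some $\psi \in \cA(W)$. For any wedge $W' \subset W$, dimension-monotonicity gives $\beta_{W'} \geq \beta_{D_n}$ on $W'$. Hence $\phi_{W'}$ is at least as powerful as $\psi$ on $W'$. Taking $W'=W$ and using the third part of Lemma~\ref{lm:complete}, we find that $\psi=\phi_W$.
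\hfill $\Box$

\bigskip

We can now prove our main result.

\begin{theorem}
Fix $\alpha \in (0,1)$.
\begin{enumerate}
\item If $k \geq 2$, then no rule on the cones in $\Re^k$ is both admissible and monotone.
\item If $k \geq 3$, then no rule on the cones in $\Re^k$ is both admissible and dimension-monotone. Indeed, there is no such rule on $\cK_\delta$ for any $\delta \in (0,\pi/2]$.
\end{enumerate}
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
Suppose that a rule is admissible and monotone, and let $m$ be the slope of the test assigned to $\Re^k$. Choose a unit vector $u$ orthogonal to $m$, and consider a wedge whose edges are generated by $u$ and another unit vector $u'$. By Lemma~\ref{lm:edge}, its slope is $su$ or $su'$. Applying (\ref{eq:slope}) along the other edge gives
\[
\min \left( \ip{m}{u}, \ip{m}{u'} \right) \leq s\ip{u}{u'}.
\]
As $u' \rightarrow -u$, this becomes $0 \leq -s$, a contradiction.

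Next suppose that a rule is admissible and dimension-monotone on $\cK_\delta$. Choose orthonormal vectors $e,v_1,v_2$ and $0<\ell<\delta/2$. Let $W_i$ be the wedge generated by $e\cos\ell \pm v_i\sin\ell$, and let $D=W_1+W_2$. Thus $D$ is a cone over a square, and $W_1$ and $W_2$ are the cones over its diagonals. Every ray of $D$ lies within angle $\ell$ of $e$, so $D \in \cK_\delta$.

By Lemmas \ref{lm:thicken} and \ref{lm:edge}, we can label the unit generators of $W_i$ as $u_i$ and $u_i'$ in such a way that $m_{W_i}=su_i$. Every unit vector $n \in D$ satisfies $\ip{n}{u_i'} \geq \cos 2\ell>0$, with equality only if $n=u_i$. Let $A$ be the acceptance region of $\phi_D \in \cA(D)$. Using dimension-monotonicity, (\ref{eq:divergence}), and the Isoperimetric Lemma,
\[
s\cos 2\ell = \ip{m_{W_i}}{u_i'} \geq \ip{m_D}{u_i'}
= \int_{\partial A} \ip{n(x)}{u_i'}\,\gamma(x)\,dS(x) \geq s\cos 2\ell.
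\]
Equality holds throughout, so $n(x)=u_i$ almost everywhere on $\partial A$. This cannot be true for both $i=1$ and $i=2$.
\hfill $\Box$

\bigskip

For $\alpha<1/2$, neither bound on $k$ can be lowered. The LRT is monotone when $k=1$. It is dimension-monotone when $k=2$, by Theorem~\ref{thm:lrt}, because every $1$-dimensional cone is a ray or a line.

Although the proof of Theorem~\ref{thm:main} uses derivatives and infinitely many cones, the obstruction is finite, and one list of counterexamples serves for all rules.

\begin{corollary}
Fix $\alpha \in (0,1)$ and $k \geq 3$. There exist $\epsilon>0$ and finitely many triples $(\theta_j,C_j,D_j)$, with $\theta_j \in C_j \subset D_j$, $\dim C_j=2$, and $\dim D_j=3$, such that every admissible rule satisfies
\[
\beta_{C_j}(\theta_j) < \beta_{D_j}(\theta_j)-\epsilon
\]
for at least one $j$.
\label{cor:finite}
\end{corollary}

\subparagraph{Proof}
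By Lemma~\ref{lm:complete}, each $\cA(C)$ is compact in $L^1(P)$. The admissible rules on $\cK_{\pi/2}$ form the product of these spaces, which is also compact. Each strict inequality of the displayed form, for some triple and some $\epsilon>0$, defines an open subset of the product. By Theorem~\ref{thm:main} these open sets cover it. Take a finite subcover and the smallest of its values of $\epsilon$.
\hfill $\Box$

\section{Monotone Rules}
\label{price}

If admissibility is abandoned, then monotone rules exist. One is to use the chi-squared test for the span of $C$. It is monotone because, for fixed noncentrality, the power of a chi-squared test decreases with its degrees of freedom \citep{dasgupta}. This rule uses equality constraints and ignores inequality constraints. We now ask how much more a monotone rule can do.

Call a rule on the cones in $\Re^k$ {\em equivariant}\/ if $\phi_{gC}(gx)=\phi_C(x)$ for every orthogonal map $g$, i.e., if it does not depend on the choice of orthonormal coordinates. Then $m_{gC}=gm_C$. In particular, $m_C$ lies in the span of $C$, the slope for $\Re^k$ is zero, and the slope for the ray through a unit vector $u$ is $\sigma u$ for a constant $\sigma \leq s$. If the rule is also monotone, then comparison with $\Re^k$ shows that $m_C \in C^*$, and hence that $\sigma \geq 0$.

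\begin{lemma}
Every monotone equivariant rule has the following properties:
\begin{enumerate}
\item If $C$ is a wedge of half-angle $\ell$, then $\|m_C\| \leq \sigma\cos\ell$.
\item If $C$ contains orthonormal vectors $e_1,\ldots,e_j$, then $\ip{m_C}{e_i} \leq 2^{1-j}\sigma$ for each $i$.
\item If $C$ contains a line, then $m_C=0$.
\end{enumerate}
\label{lm:halve}
\end{lemma}

\subparagraph{Proof}
Fix a plane, and let $Q$ be either $\{0\}$ or a cone orthogonal to that plane. Inequalities (\ref{eq:right}) and (\ref{eq:left}) remain valid when each $W(a,\ell)$ is replaced by $W(a,\ell)+Q$, and they hold for $\ell=0$. By equivariance, $p$ and $q$ do not depend on $a$. Hence (\ref{eq:recursion}) holds for $p(\ell)=p(a,\ell)$ without averaging, for any step $h$. Iterating from $0$ with $h=\ell/J$ gives $p(\ell) \leq p(0)\cos(\ell-h)/\cos h$. Letting $J \rightarrow \infty$,
\begin{equation}
p(\ell) \leq p(0)\cos\ell.
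\label{eq:cosine}
\end{equation}
The slope for a wedge points along its axis, so the choice $Q=\{0\}$ proves the first part.

Let $b_j$ be the component of the slope along an edge of a $j$-dimensional orthant. By equivariance, it depends on neither the orthant nor the edge. If $Q$ is a $(j-2)$-dimensional orthant, then $W(a,\pi/4)+Q$ and $W(a,0)+Q$ are orthants of dimensions $j$ and $j-1$. By (\ref{eq:cosine}),
\[
b_j = p(\pi/4)\cos(\pi/4) \leq p(0)/2 = b_{j-1}/2.
\]
Since $b_1=\sigma$, the second part follows by comparing $C$ with the orthant that it contains.

Finally, suppose that $C$ contains the line through $v \neq 0$. Then $\ip{m_C}{v}=0$ because $m_C \in C^*$. If $u \in C$ is a unit vector orthogonal to $v$, then $C$ contains wedges with axis $u$ and half-angles arbitrarily close to $\pi/2$. The first part and monotonicity give $\ip{m_C}{u}=0$. These vectors $u$, together with $v$, span $C$.
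\hfill $\Box$

\subparagraph{Extremal Example}
The constants in Lemma~\ref{lm:halve} cannot be improved. Let $\alpha'=\min(\alpha,1-\alpha)$ and define the equivariant rule
\[
\phi_C(x) = \alpha+\alpha' \left[ 1_{C^*}(x)-1_{C^*}(-x) \right].
\]
If $\theta \in C \subset D$, then $D^* \subset C^*$ and
\[
\beta_C(\theta)-\beta_D(\theta) =
2\alpha' e^{-\|\theta\|^2/2} \int_{C^* \setminus D^*} \sinh \ip{\theta}{x}\,\gamma(x)\,dx \geq 0,
\]
so the rule is monotone. Its slope is $2\alpha' \int_{C^*} x\gamma(x)\,dx$. This gives $\sigma=2\alpha'/\sqrt{2\pi}$, length $\sigma\cos\ell$ for a wedge, and $2^{1-j}\sigma$ along each edge of a $j$-dimensional orthant.
\hfill $\Box$

\bigskip

Lemma~\ref{lm:halve} concerns only alternatives near the origin. If the rule uses the usual test in the absence of restrictions, then it controls the entire power function.

\begin{theorem}
Fix $\alpha \in (0,1)$ and let $k \geq 2$. Suppose that a monotone equivariant rule assigns the chi-squared test $\phi_0$, with power function $\beta_0$, to $\Re^k$.
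\begin{enumerate}
\item If $C$ is a half-space, then $\phi_C=\phi_0$.
\item If $C$ contains $k$ mutually orthogonal rays, then
\[
\sup_{\theta \in C} \left[ \beta_C(\theta)-\beta_0(\theta) \right] \leq Ke^{-k/1000},
\]
where $K$ depends only on $\alpha$.
\end{enumerate}
\label{thm:price}
\end{theorem}

\subparagraph{Proof}
In both cases we can choose coordinates so that $C$ contains the coordinate vectors $e_1,\ldots,e_k$. Let $\phi_0$ reject when $\|X\|>r$, and put $g=\phi_C-\phi_0$. Then $|g| \leq 1$, $Eg=0$, and $E[gX_i]=\ip{m_C}{e_i}$. Moreover, $g \geq 0$ where $\|x\| \leq r$ and $g \leq 0$ elsewhere. Therefore
\begin{equation}
E \left[ |g| \cdot \left| \|X\|^2-r^2 \right| \right] = -\sum_{i=1}^k E[gX_i^2].
\label{eq:trace}
\end{equation}
Monotonicity at $te_i$ and Taylor's theorem give, for $0<t \leq 1$,
\begin{equation}
0 \leq E \left[ ge^{tX_i} \right] \leq t\ip{m_C}{e_i}+\frac{t^2}{2}E[gX_i^2]+K_1t^3.
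\label{eq:taylor}
\end{equation}
Here and below, $K_1,K_2,K_3$ are absolute constants.

If $C$ is a half-space, then $m_C=0$ by Lemma~\ref{lm:halve}. Letting $t \downarrow 0$ in (\ref{eq:taylor}) shows that $E[gX_i^2] \geq 0$ for every $i$. By (\ref{eq:trace}), $g=0$ almost everywhere.

In general, Lemma~\ref{lm:halve} gives $\ip{m_C}{e_i} \leq 2^{1-k}s \leq 2^{-k}$. Taking $t=2^{-k/2}$ in (\ref{eq:taylor}), we see that (\ref{eq:trace}) is at most $K_2k2^{-k/2}$. The density of $\|X\|^2$ is at most $1/2$, so splitting according to whether $\|X\|^2$ is within $2^{-k/4}$ of $r^2$ yields
\[
E|g| \leq 2^{-k/4}+2^{k/4}K_2k2^{-k/2} \leq K_3k2^{-k/4}.
\]
If $\|\theta\|^2 \leq k/10$, then the Cauchy-Schwarz inequality gives
\[
\beta_C(\theta)-\beta_0(\theta) \leq e^{\|\theta\|^2/2} (E|g|)^{1/2} \leq \sqrt{K_3k}\;e^{-0.03k}.
\]
If $\|\theta\|^2>k/10$, then the gain is at most $1-\beta_0(\theta)$. Markov's inequality for $e^{-\|X\|^2/50}$ gives
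\[
1-\beta_0(\theta) \leq e^{r^2/50}\,(1.04)^{-k/2}\,e^{-\|\theta\|^2/52}.
\]
Because $r^2=k+O(\sqrt{k})$ for fixed $\alpha$, this is at most $\exp(-0.0015k+O(\sqrt{k}))$. Both bounds have the required form.
\hfill $\Box$

\bigskip

The second part of Theorem~\ref{thm:price} applies to the orthant. It also applies to the tree order on $k+1$ means, with any sample sizes: the edges of that cone make obtuse angles, so Gram-Schmidt orthogonalization produces $k$ orthogonal rays within it.

The power that a monotone rule forgoes is substantial. Let every coordinate of $\theta$ equal $k^{-3/8}$. The mean of $\|X\|^2$ exceeds its null value by $k^{1/4}$. The mean of the LRT statistic for the orthant, $\sum_i \max(X_i,0)^2$, exceeds its null value by an amount of order $k^{5/8}$. Both standard deviations have order $k^{1/2}$. Hence the power of the restricted LRT tends to $1$, while the power of every rule covered by Theorem~\ref{thm:price} tends to $\alpha$.

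\section{Discussion}
\label{disc}

Counterexamples to Marden's conjecture have been read as evidence of a defect in likelihood ratio tests. For convex cones of normal means, Theorem~\ref{thm:main} shows that the conjecture asks for something that no admissible method can provide. Averaging the likelihood, optimizing a contrast, or choosing an admissible test separately for each cone only changes where the losses occur. In three or more dimensions, it does not help to count only those restrictions that lower the dimension.

There is no difficulty with any single pair of cones. Given a test for $D$, Lemma~\ref{lm:complete} supplies an admissible test for $C \subset D$ that is at least as powerful on $C$. The difficulty is that $C$ lies in many larger cones, whose tests favor different parts of $C$, and one test must match them all. Inequality (\ref{eq:recursion}) measures the cost of matching two neighbors, and the Isoperimetric Lemma limits what admissible tests can pay.

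Our results do not conflict with the asymptotic theorem of \citep{tgp}, which assumes that both models are smooth manifolds at the null hypothesis. A convex cone has that property only if it is a subspace. They do show that the assumption matters. With $n$ observations, the power of the LRT for a cone at $\theta/\sqrt{n}$ does not depend on $n$, so the reversals in Section~\ref{lrt} persist at local alternatives however large the sample.

Several questions remain open. The constant $\epsilon$ in Corollary~\ref{cor:finite} is not explicit, and we do not know how the smallest unavoidable loss grows with $k$. Theorem~\ref{thm:main} uses cones in many orientations, so it does not decide whether a monotone admissible rule exists for the finitely many partial orders in a fixed design. Theorem~\ref{thm:price} does not cover the simple order, which contains no two orthogonal rays.

In practice, a restriction may well be worth imposing, and Praestgaard's theorem guarantees that the restricted LRT will do no worse than the chi-squared test. What no admissible method can guarantee is that every further restriction will also be harmless.

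\begin{thebibliography}{99}

\bibitem{bartholomew}
D.~J. Bartholomew. A test of homogeneity for ordered alternatives. {\em Biometrika}, 46:36--48, 1959.

\bibitem{birnbaum}
A.~Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Annals of Mathematical Statistics}, 26:21--36, 1955.

\bibitem{borell}
C.~Borell. The Brunn-Minkowski inequality in Gauss space. {\em Inventiones Mathematicae}, 30:207--216, 1975.

\bibitem{carlen}
E.~A. Carlen and C.~Kerce. On the cases of equality in Bobkov's inequality and Gaussian rearrangement. {\em Calculus of Variations and Partial Differential Equations}, 13:1--18, 2001.

\bibitem{dasgupta}
S.~Das Gupta and M.~D. Perlman. Power of the noncentral $F$-test: Effect of additional variates on Hotelling's $T^2$-test. {\em Journal of the American Statistical Association}, 69:174--180, 1974.

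\bibitem{eaton}
M.~L. Eaton. A complete class theorem for multidimensional one-sided alternatives. {\em Annals of Mathematical Statistics}, 41:1884--1888, 1970.

\bibitem{lehmann}
E.~L. Lehmann. On likelihood ratio tests. arXiv:math/0610835, 2006.

\bibitem{praestgaard}
J.~Praestgaard. A note on the power superiority of the restricted likelihood ratio test. {\em Journal of Multivariate Analysis}, 104:1--15, 2012.

\bibitem{stein}
C.~Stein. The admissibility of Hotelling's $T^2$-test. {\em Annals of Mathematical Statistics}, 27:616--623, 1956.

\bibitem{sudakov}
V.~N. Sudakov and B.~S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. {\em Journal of Soviet Mathematics}, 9:9--18, 1978.

\bibitem{tang}
D.-I. Tang. Uniformly more powerful tests in a one-sided multivariate problem. {\em Journal of the American Statistical Association}, 89:1006--1011, 1994.

\bibitem{tgp}
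M.~W. Trosset, M.~Gao, and C.~E. Priebe. On the power of likelihood ratio tests in dimension-restricted submodels. arXiv:1608.00032, 2016.

\bibitem{tsai92}
M.-T. Tsai. On the power superiority of likelihood ratio tests for restricted alternatives. {\em Journal of Multivariate Analysis}, 42:102--109, 1992.

\bibitem{tsai24}
M.-T. Tsai. Towards a unified theory for testing statistical hypothesis: Multinormal mean with nuisance covariance matrix. arXiv:2411.12532, 2024.

\bibitem{wwg}
Y.~Wei, M.~J. Wainwright, and A.~Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. {\em Annals of Statistics}, 47:994--1024, 2019.

\end{thebibliography}

\end{document}
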